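# Learning hitting times of Markov chains at a rate independent of the time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase-type distribution is the law of the time at which a Markov chain with $d$ hidden transient states is absorbed. Fitting one to data is a basic task in applied probability, and it is hardest when the chain has widely separated time scales or is nearly periodic. We give a polynomial-time algorithm that learns every phase-type distribution, in discrete or continuous time, to total variation error $\varepsilon$ from $O(d\log(2d)/\varepsilon^2)$ samples. Nothing is assumed about the rates, the mean or the conditioning of the chain, and $\Omega(d/\varepsilon^2)$ samples are necessary. Positivity of the transition matrix is essential. If signed entries are allowed and the mean is at most $L$, the sample complexity is $\Theta(d\log L/\varepsilon^2)$ for large $L$ and small $\varepsilon$. The algorithm develops the multi-scale Hankel SVD that Lee introduced for linear dynamical systems.

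## 1 Introduction

We study how to learn the law of the absorption time $\tau$ of an *unknown* Markov chain with $d$ transient states,
$$p(n)=\mathbb P(\tau=n)=\alpha^\top P^{n-1}\beta,\qquad n=1,2,\dots, \tag{1}$$
from independent copies of $\tau$. Here $\alpha$ is the initial distribution, $P\in\mathbb R^{d\times d}$ is substochastic with spectral radius less than 1, and $\beta=(I-P)\mathbf 1$. The states are never observed. Such a $p$ is called *phase-type of order $d$*. The continuous-time version has density $-\alpha^\top e^{tQ}Q\mathbf 1$, where $Q$ is the generator restricted to the transient states.

These distributions are a standard model of waiting times in queueing, reliability and insurance [Neu81, BN17]. They are also the distributions generated by probabilistic automata over one letter. Over two letters, learning such automata is already as hard as learning parity with noise [KMR+94].

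Because the states are hidden, the log-likelihood is not concave. The usual fitting method is EM [ANO96], for which no polynomial guarantee is known.

Chains with *long memory* pose a further difficulty. The mean $L$ of $\tau$ is not bounded in terms of $d$, and the empirical distribution needs $\Omega(L)$ samples even when $d=1$. The mass may be spread over $d$ unrelated time scales. Nor need $p$ be smooth, since cycles in the chain produce oscillations that can persist for the whole lifetime. Still, (1) is determined by $O(d)$ numbers.

**Question:** Can phase-type distributions be learned in polynomial time, from a number of samples that is nearly linear in the *number of states* and does not depend on the time scales?

We answer this affirmatively. To our knowledge, even a bound of $\operatorname{poly}(d,1/\varepsilon)$ samples had not been established for the whole class.

Our starting point is an idea of Lee [Lee22]. A rank-$d$ SVD of a noisy Hankel matrix turns an operator-norm bound on the noise into a Frobenius bound, at a cost of only $\sqrt d$. Averaging the long anti-diagonals then recovers the sequence at one time scale, and geometrically increasing sizes cover all scales.

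Applied directly to a histogram, this method pays for rank $d$ at every scale, loses factors of $\log L$, and takes time polynomial in $L$. We avoid the first loss by placing all scales in one weighted matrix, so that they share a single rank budget. We avoid the other two by showing that the Hankel matrix of a Markov chain lies close to an explicit space whose dimension per scale does not depend on the scale.

### 1.1 Notation

**Norms.** We write $\|X\|$, $\|X\|_{\mathsf F}$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $[X]_d$ for the rank-$d$ truncated SVD. Total variation distance is half the $\ell_1$ distance.

**Scales.** Sequences and matrices are indexed by $\mathbb N=\{1,2,\dots\}$. Scale $j\ge0$ is the set $I_j=[2^j,2^{j+1})\cap\mathbb N$. The point mass at $n$ is $\delta_n$.

**Hankel matrices.** Let $H(f)_{st}=f(s+t-1)$. Each $H(\delta_n)$ is a partial permutation matrix, so $\|H(f)\|\le\|f\|_1$.

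A distribution is *rational of order $d$* if it has the form (1) for arbitrary real $\alpha,\beta,P$, with $P$ of spectral radius less than 1. Then $H(p)_{st}=(\alpha^\top P^{s-1})(P^{t-1}\beta)$ has rank at most $d$, and so
$$n\,p(n)=\langle H(p),H(\delta_n)\rangle\le\|H(p)\|_*\le d. \tag{2}$$

**Constants.** The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Main results

**Problem 2.1.** Given $d$ and independent samples from a phase-type distribution $p$ of order $d$, find a nonnegative $q$ with $\|q-p\|_1\le\varepsilon$. It should be possible to evaluate $q$, and to sample from $q/\|q\|_1$, efficiently.

The normalized hypothesis is then within $\varepsilon$ of $p$ in total variation. Table 1 compares the available approaches.

| Method | Class | Samples | Polynomial time |
|---|---|---|---|
| Spectral learning [HKZ12, BDR09] | Automata | Depend on conditioning and length | Yes |
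| Piecewise polynomials [CDSS14, ADLS17] | Mixtures of exponentials | $\widetilde O(d/\varepsilon^2)$ | Yes |
| Minimum distance [DL01] | Continuous time, real spectrum | $O(d/\varepsilon^2)$ | Not known |
| Theorems 2.2 and 2.3 | All phase-type | $O(d\log(2d)/\varepsilon^2)$ | Yes |

*Table 1. The first three rows record what these general methods give for our problem.*

The algorithm has three ingredients.

**Near and far entries.** Fix $g=32$ and let $B_j=[2^{j-g},2^{j+1})\cap\mathbb N$. A position $(s,t)$ with $s+t-1\in I_j$ is *near* if $s,t\in B_j$, and *far* otherwise. This splits $H(f)=H^{\rm near}(f)+H^{\rm far}(f)$. The near part is a sum of Hankel blocks of geometrically increasing sizes. We put data only in the near positions, because far positions would let noise from many scales accumulate in one row. The far positions are filled in from the previous estimate.

**Reading off a sequence.** Let $S_j=\{s\in\mathbb N:2^{j-2}<s\le\lceil 2^{j-1}\rceil\}$, and define
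$$(\mathcal RX)(n)=\frac1{|S_j|}\sum_{s\in S_j}X_{s,\,n+1-s}\qquad(n\in I_j).$$
Then $\mathcal RH(f)=f$.

**Periodic histograms.** Let $b$ be a power of 2 or $\infty$. Cut each $I_j$ into consecutive cells of length $\max\{1,2^j/b\}$. A *progression* is the intersection of a cell with a residue class modulo some $r\le d+1$. Let $\Pi_{b,J}$ be the orthogonal projection onto the span of the indicators of all progressions in scales $0,\dots,J$.

This projection is block diagonal with respect to the scales. Each block has rank at most $b(d+1)^2$, and the range increases with $b$.

> **Algorithm 1: Learning a hitting time by weighted multi-scale Hankel SVD**
>
> **Input:** order $d$, sample parameter $N=2^K$, resolution $b_0$.
>
> *Part 1: Choose weights and subspaces.*
>
> 1. Draw $N$ samples. Let $\hat p_0$ be their empirical distribution and $L_0$ their maximum.
> 2. Set $m_j=\frac1d+\sum_i2^{-|i-j|}\hat p_0(I_i)$. Let $W$ be diagonal, with $W_{ss}=m_j^{-1/4}$ for $s\in I_j$.
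> 3. Set $J=\lceil\log_2(12d^3N^3L_0)\rceil$, $\Pi_0=\Pi_{b_0,J}$, $\Pi=\Pi_{b_0N^4,J}$ and $q_0=0$.
>
> *Part 2: De-noise.* For $k=1,\dots,K$:
>
> 4. Draw two fresh batches of $2^k$ samples, with empirical distributions $\hat p$ and $\hat p'$.
> 5. Form $Y=\Pi W\big(H^{\rm near}(\hat p)+H^{\rm far}(q_{k-1})\big)W\Pi$. Form $Y'$ in the same way from $\hat p'$.
> 6. Let $\Theta$ be the orthogonal projection onto the row space of $[\Pi_0Y]_d$.
> 7. Set $X_k=Y'\Theta$ and $q_k=\mathcal R(W^{-1}X_kW^{-1})$.
>
> **Output:** the sequence $q$ obtained by clipping each $q_K(n)$ to $[0,d/n]$.

The algorithm uses fewer than $5N$ samples. In running times we count real arithmetic at unit cost, and an SVD as polynomial in the size of the matrix.

**Theorem 2.2.** *Let $p$ be phase-type of order $d$, and let $0<\varepsilon,\delta\le\frac12$. Run Algorithm 1 with $b_0$ the least power of 2 that is at least $10^4(d+1)^8$, and with*
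$$N\ge \frac{C\,d\log(d/\delta)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, the output satisfies $\|q-p\|_1\le\varepsilon$. The running time is $\operatorname{poly}(d,N,\log L_0)$. The same bound holds for evaluating $q$ and, on this event, for the expected time to sample from $q/\|q\|_1$.*

The quantity $\log L_0$ is the number of bits in the largest initial sample, so the time is polynomial in the input length. The result carries over to continuous time.

**Theorem 2.3.** *A continuous phase-type density of order $d$ can be learned to total variation error $\varepsilon$, with probability at least $1-\delta$, from $O(d\log(d/\delta)/\varepsilon^2)$ samples. The time is polynomial in the number of samples and in the logarithm of the ratio of the largest sample to the smallest.*

Without positivity, the same algorithm depends logarithmically on the memory.

**Theorem 2.4.** *Let $p$ be rational of order $d$ with mean at most $L$, and let $0<\varepsilon,\delta\le\frac12$. With $b_0=\infty$ and $N\ge Cd\log(dL/\delta)/\varepsilon^2$, Algorithm 1 achieves $\|q-p\|_1\le\varepsilon$ with probability at least $1-\delta$, in time $\operatorname{poly}(d,N,L_0)$.*

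**Theorem 2.5.** *Consider learners that achieve total variation error $\varepsilon$ with probability at least $2/3$.*

*(a) For $d\ge2$ and $\varepsilon\le c$, phase-type distributions of order $d$ require $cd/\varepsilon^2$ samples, in both discrete and continuous time.*

*(b) For $d\ge3$, $L\ge Cd^4$ and $\varepsilon\le c/\sqrt{\min\{d,\log L\}}$, rational distributions of order $d$ and mean at most $L$ require $cd\log L/\varepsilon^2$ samples.*

**Remark 1.** Theorems 2.2 and 2.3 are optimal in $\varepsilon$, and optimal in $d$ up to one factor of $\log d$. Theorem 2.4 is optimal up to a constant in the range of Theorem 2.5(b). In particular, no finite sample size suffices for all rational distributions of order 3, so low rank alone cannot give Theorem 2.2.

**Remark 2.** The learner is improper: $q$ need not be phase-type. The constants and the degree of the polynomial running time are large, and we have not optimized them.

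Theorems 2.2 and 2.4 are proved in Section 4, with the running time in Appendix B. Theorems 2.3 and 2.5 are proved in Appendices C and D.

## 3 Related work

### 3.1 Fitting phase-type distributions and density estimation

Most work on fitting concerns likelihood maximization and moment matching; see [ANO96, BN17]. Finite-sample guarantees for subclasses follow from general tools.

If the generators have real spectrum, two densities of order $d$ cross $O(d)$ times. The minimum distance estimator [DL01] then needs $O(d/\varepsilon^2)$ samples, but it requires a search over the class.

Piecewise polynomial estimators [CDSS14, ADLS17] are fast and tolerate misspecification. They do not cover Problem 2.1: twice a geometric random variable has order 2, yet its mass function oscillates $\Omega(L)$ times across its bulk. Periodicity with small denominators has been exploited before in learning sums of independent integer random variables [DKS16].

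### 3.2 Spectral methods

The SVD of an empirical Hankel matrix is the basis of spectral learning for hidden Markov models and weighted automata [HKZ12, BDR09]. Dimension-free concentration bounds for these matrices appear in [DGH16]. Those methods go on to extract a transition matrix, which brings in the smallest nonzero singular value. We never extract one.

The closest work in method is [Lee22], which estimates impulse responses in $\mathcal H_2$ norm. From it we take the de-noising lemma, the geometric sequence of Hankel blocks, and the averaging of long anti-diagonals.

Several other devices are also borrowed. Alternating rank truncation with Hankel averaging goes back to Cadzow [Cad88]. Rescaling by empirical masses is used for low-rank probability matrices in [JO20]. Finding a row space from a subspace embedding and then projecting onto it comes from sketching [Sar06].

Eigenvalues of stochastic matrices were located by Dmitriev and Dynkin [DD46] and by Karpelevich [Kar51]. Lemma A.1 is a crude estimate of that kind, which we prove using their invariant polygon.

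## 4 Proof of main theorem

We begin with the de-noising lemma. The case $F=0$ is [Lee22, Lemma 4.1].

**Lemma 4.1.** *If $\operatorname{rank}A\le d$ and $Y=A+E+F$, then*
$$\|[Y]_d-A\|_{\mathsf F}\le2\sqrt{2d}\,\|E\|+2\|F\|_{\mathsf F}.$$

*Proof.* Let $\Delta=[Y]_d-A$, which has rank at most $2d$. Expanding $\|Y-[Y]_d\|_{\mathsf F}^2\le\|Y-A\|_{\mathsf F}^2$ gives
$$\|\Delta\|_{\mathsf F}^2\le2\langle E+F,\Delta\rangle\le2\big(\sqrt{2d}\,\|E\|+\|F\|_{\mathsf F}\big)\|\Delta\|_{\mathsf F}.\qquad\square$$

The next lemma is the main structural result, and the only step of this section that uses positivity.

**Lemma 4.2.** *Let $p$ be phase-type of order $d$, let $0<\gamma_0<1$, and put $\bar p(n)=(1-\gamma_0)^{n-1}p(n)$. Set*
$$\eta^2=\frac{8(d+1)^3}{\sqrt b}+\frac{d^2}{\gamma_02^J}.$$
*Then $\|(I-\Pi_{b,J})H(\bar p)\|_{\mathsf F}\le\eta$. Moreover, $\|(I-\Pi_{b,J})v\|\le\eta\|v\|$ for every $v$ in the column space of $H(\bar p)$. For $b=\infty$, both statements hold for every rational $p$ of order $d$.*

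The proof is in Appendix A. The idea is that an eigenvalue at distance $\gamma$ from the unit circle is within $\operatorname{poly}(d)\gamma$ of a root of unity of small order. The corresponding vector in a suitable orthonormal basis lasts for time $O(d/\gamma)$, and it is nearly periodic on intervals that are polynomially shorter than this. Orthonormality keeps condition numbers out of the estimate.

For every outcome of Part 1, the weights satisfy
$$\tfrac1d\le m_j\le2,\qquad m_i\le2^{|i-j|}m_j,\qquad\sum_j\big(m_j-\tfrac1d\big)\le3. \tag{3}$$
In particular, $\|W\|^2\le\sqrt d$ and $\|W\|\|W^{-1}\|\le(2d)^{1/4}$. The matrix $W$ commutes with $\Pi_0$ and $\Pi$, and $\Pi_0\Pi=\Pi_0$.

Let $\Lambda_j$ be the coordinate projection onto $B_j$. The sets $B_j$ with $j$ in a fixed residue class modulo $g+1$ are disjoint.

**Lemma 4.3.** *Fix $\Pi$, and fix weights satisfying (3) and $p(I_j)\le2m_j$ for all $j$. Let $\Theta\preceq\Pi$ be a fixed orthogonal projection with*
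$$\sum_jp(I_j)\operatorname{tr}(\Theta\Lambda_j)\le D,\qquad D\ge1.$$
*Let $\hat p$ be the empirical distribution of $n$ samples, and let $E=\Pi WH^{\rm near}(\hat p-p)W\Pi$. For $\delta'\le\frac12$ and $u=\log(dD/\delta')$, with probability at least $1-\delta'$,*
$$\|E\Theta\|\le C\Big(\sqrt{\frac un}+\frac{\sqrt d\,u}n\Big).$$

*Proof.* Let $G=WH^{\rm near}(\delta_\tau)W$ with $\tau\sim p$. This matrix is symmetric, and $\|G\|\le\sqrt d$. If $\tau\in I_j$, then $G$ is supported on $B_j\times B_j$, and (3) gives $\|G\|\le2^{g/2}m_j^{-1/2}$. Hence
$$\mathbb EG^2\preceq2^g\sum_j\frac{p(I_j)}{m_j}\Lambda_j\preceq2^{g+1}(g+1)I.$$
For $Z=\Pi G\Theta$, both $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ therefore have norm at most $C$. Since $1/m_j\le d$, we also have
$$\mathbb E\|Z\|_{\mathsf F}^2\le\operatorname{tr}(\Theta\,\mathbb EG^2)\le2^gdD.$$
The matrix $E\Theta$ is an average of $n$ independent copies of $Z-\mathbb EZ$. Centering does not increase these second moments, and it at most doubles the norm bound. Theorem E.1 gives the claim. $\square$

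We now show that filling in the far entries is a contraction, and that Frobenius error controls $\ell_1$ error however many scales there are.

**Lemma 4.4.** *Let $\|\Delta\|_{\mathsf F}<\infty$ and $f=\mathcal R(W^{-1}\Delta W^{-1})$.*

*(a) We have $\|WH^{\rm far}(f)W\|_{\mathsf F}\le\frac1{20}\|\Delta\|_{\mathsf F}$.*

*(b) If $\operatorname{rank}\Delta\le2d$, then $\|f\|_1\le C\|\Delta\|_{\mathsf F}$.*

*Proof.* Let $a_j^2$ be the sum of $\Delta_{st}^2$ over the positions with $s\in S_j$ and $s+t-1\in I_j$. These sets of positions are disjoint, so $\sum_ja_j^2\le\|\Delta\|_{\mathsf F}^2$.

At such a position, $s$ has scale between $j-2$ and $j$, and $t$ has scale $j-1$ or $j$. Thus $(W_{ss}W_{tt})^{-2}\le2^{3/2}m_j$. Since $|S_j|\ge2^{j-2}$, Jensen's inequality gives
$$2^j\sum_{n\in I_j}f(n)^2\le12\,m_ja_j^2. \tag{4}$$

(a) Fix $n\in I_j$. At a far position on the $n$th anti-diagonal, one index has scale $i<j-g$ and the other has scale $j-1$ or $j$. By (3), the sum of $W_{ss}^2W_{tt}^2$ over these positions is at most
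$$\frac{2\sqrt2}{m_j}\sum_{i<j-g}2^i\,2^{(j-i)/2}\le7\cdot2^{-g/2}\,\frac{2^j}{m_j}.$$
Together with (4), this yields
$$\|WH^{\rm far}(f)W\|_{\mathsf F}^2\le84\cdot2^{-16}\sum_ja_j^2\le\tfrac1{400}\|\Delta\|_{\mathsf F}^2.$$

(b) We have $a_j\le\|\Lambda_j\Delta\Lambda_j\|_{\mathsf F}\le\|\Lambda_j\Delta\Lambda_j\|_*$. The nuclear norms of disjoint diagonal blocks sum to at most the nuclear norm of the whole matrix. Splitting $j$ into residue classes gives
$$\sum_ja_j\le(g+1)\|\Delta\|_*\le(g+1)\sqrt{2d}\,\|\Delta\|_{\mathsf F}.$$
By Cauchy–Schwarz, (4) and (3),
$$\|f\|_1\le\sqrt{12}\sum_j\sqrt{m_j}\,a_j\le\sqrt{12}\Big(\frac1{\sqrt d}\sum_ja_j+\sum_j\sqrt{m_j-\tfrac1d}\;a_j\Big)\le C\|\Delta\|_{\mathsf F}.\qquad\square$$

*Proof of Theorems 2.2 and 2.4.* For Theorem 2.2 put $D=(g+1)b_0(d+1)^2$, and for Theorem 2.4 put $D=d+2L$. In both cases the trace condition of Lemma 4.3 holds for $\Pi_0$. In the second case this uses $\operatorname{tr}\Lambda_j\le2^{j+1}$ and $\sum_j2^jp(I_j)\le L$. The condition also holds for every projection of rank at most $d$.

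Set
$$\xi=\sqrt{d\log(dD/\delta)/N}.$$
The hypothesis on $N$ makes $\xi$ at most a small constant times $\varepsilon$. It suffices to prove $\|q-p\|_1\le C\xi$.

**Step 1: The initial sample.** With probability at least $1-\delta/2$,
$$p(I_j)\le2m_j\ \text{ for all }j,\qquad \sum_{n>L_0}p(n)\le\frac{\log(4/\delta)}N. \tag{5}$$
The first statement is automatic unless $p(I_j)>1/d$. There are at most $d$ such scales, and by the Chernoff bound each fails with probability at most $e^{-N/(8d)}\le\delta/(4d)$. The second statement fails only if all $N$ samples miss a fixed tail of mass greater than $\log(4/\delta)/N$. This has probability at most $\delta/4$.

Condition on an initial sample satisfying (5). Let $\bar p$ be as in Lemma 4.2, with $\gamma_0=1/(NL_0)$. Then
$$\|p-\bar p\|_1\le\gamma_0L_0+\sum_{n>L_0}p(n)\le C\xi^2/d. \tag{6}$$

**Step 2: The target matrix.** Let $A^*=WH(\bar p)W$ and $A=\Pi A^*\Pi$. Both have rank at most $d$, and $\|A^*\|_{\mathsf F}\le d$.

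With our parameters, Lemma 4.2 gives $\eta^2\le1/(6dN^2)$ for $\Pi$ and $\eta^2\le1/(6d)$ for $\Pi_0$. The first bound and the symmetry of $H(\bar p)$ imply
$$\|A-A^*\|_{\mathsf F}\le2\|W\|^2\|(I-\Pi)H(\bar p)\|_{\mathsf F}\le1/N. \tag{7}$$
The second implies, for $v$ in the column space of $H(\bar p)$, that
$$\|(I-\Pi_0)Wv\|\le\frac{(2d)^{1/4}}{\sqrt{6d}}\|Wv\|\le\tfrac12\|Wv\|.$$
Every $y$ in the column space of $A$ equals $\Pi Wv$ for such a $v$. Therefore
$$\|y\|\le\|Wv\|\le2\|\Pi_0Wv\|=2\|\Pi_0y\|. \tag{8}$$

**Step 3: One round.** Let $X_0=0$ and $e_k=\|X_k-A^*\|_{\mathsf F}$. For every $k\ge0$,
$$q_k-\bar p=\mathcal R\big(W^{-1}(X_k-A^*)W^{-1}\big). \tag{9}$$
In round $k$ we have $Y=A+E+E_0+F$ and $Y'=A+E'+E_0+F$. Here $E$ and $E'$ are the matrices of Lemma 4.3 for the two batches, and
$$E_0=\Pi WH^{\rm near}(p-\bar p)W\Pi,\qquad F=\Pi WH^{\rm far}(q_{k-1}-\bar p)W\Pi.$$
By (6), $\sqrt d\,\|E_0\|\le d\|p-\bar p\|_1\le C\xi^2$. By (9) and Lemma 4.4(a), $\|F\|_{\mathsf F}\le e_{k-1}/20$.

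Decompose
$$X_k-A=(E'+E_0+F)\Theta-A(I-\Theta).$$
The first term has Frobenius norm at most $\sqrt d\,(\|E'\Theta\|+\|E_0\|)+\|F\|_{\mathsf F}$. For the second, apply (8) to each column, use $[\Pi_0Y]_d(I-\Theta)=0$, and then apply Lemma 4.1:
$$\begin{aligned}\|A(I-\Theta)\|_{\mathsf F}&\le2\|\Pi_0A(I-\Theta)\|_{\mathsf F}\le2\|\Pi_0A-[\Pi_0Y]_d\|_{\mathsf F}\\&\le4\sqrt{2d}\,\big(\|\Pi_0E\|+\|E_0\|\big)+4\|F\|_{\mathsf F}.\end{aligned}$$
Since $E$ is symmetric, $\|\Pi_0E\|=\|E\Pi_0\|$. Adding (7), we obtain
$$e_k\le\tfrac14e_{k-1}+C\sqrt d\,\big(\|E\Pi_0\|+\|E'\Theta\|\big)+C\xi. \tag{10}$$

**Step 4: Summing over rounds.** Put $i=K-k$, so that each batch has size $N2^{-i}$. The projection $\Theta$ satisfies $\Theta\preceq\Pi$, has rank at most $d$, and is independent of the second batch. Lemma 4.3 therefore applies to both $E\Pi_0$ and $E'\Theta$.

Take $\delta'=\delta2^{-i}/8$ in each application. These failure probabilities sum to at most $\delta/2$. Outside the failure events, (10) and $\xi\le1$ give
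$$e_k\le\tfrac14e_{k-1}+C(i+1)2^i\xi.$$
Consequently,
$$e_K\le4^{-K}d+C\xi\sum_{i\ge0}(i+1)2^{-i}\le C\xi.$$
The matrix $X_K-A^*$ has rank at most $2d$. By (9), Lemma 4.4(b) and (6), we get $\|q_K-p\|_1\le C\xi$. By (2), clipping cannot increase this error. The computational claims are proved in Appendix B. $\square$

## 5 Open problems

**The last logarithm.** Is the sample complexity of phase-type distributions $\Theta(d/\varepsilon^2)$? Our factor $\log d$ comes from the dimension of $\Pi_0$. Removing it may require joint constraints on the eigenvalues of $P$, whereas we treat them one at a time.

**Proper learning.** Can one efficiently output a Markov chain with $\widetilde O(d)$ states at the same rate?

**Misspecification.** If the data distribution is at total variation distance $\mathrm{opt}$ from the class, can error $O(\mathrm{opt})+\varepsilon$ be reached in polynomial time from nearly linearly many samples?

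## A Periodic structure of hitting times

### A.1 Eigenvalues near the unit circle

**Lemma A.1.** *If $\lambda$ is an eigenvalue of a $d\times d$ substochastic matrix, then some integer $1\le r\le d+1$ satisfies*
$$|1-\lambda^r|\le(d+1)^3(1-|\lambda|).$$

*Proof.* Write $\lambda=\rho e^{i\vartheta}$ and $n=d+1$. Let $v$ be an eigenvector, and let $\mathcal P\subset\mathbb C$ be the convex hull of $0,v_1,\dots,v_d$. Substochasticity gives $\lambda\mathcal P\subseteq\mathcal P$. So the support function $h(\varphi)=\max_{z\in\mathcal P}\operatorname{Re}(ze^{-i\varphi})$ satisfies
$$h(\varphi)-\rho\,h(\varphi-\vartheta)\ge0.$$
Every Fourier coefficient of a nonnegative function is bounded in modulus by the zeroth. Hence, for every integer $r$,
$$|1-\rho e^{ir\vartheta}|\,|\hat h(r)|\le(1-\rho)\hat h(0). \tag{11}$$

The distribution $\mu=h+h''$ is a nonzero positive measure with at most $n$ atoms. It places the length of each edge of $\mathcal P$ at that edge's outer normal, a segment being counted as two edges. Its Fourier coefficients are $\hat\mu(r)=(1-r^2)\hat h(r)$.

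The matrix $(\hat\mu(a-a'))_{0\le a,a'\le n}$ has rank at most $n$, so it cannot be strictly diagonally dominant. Thus $|\hat\mu(r)|\ge\hat\mu(0)/n$ for some $1\le r\le n$. Multiplying (11) by $r^2-1$ gives
$$|1-\rho e^{ir\vartheta}|\le n(r^2-1)(1-\rho).$$
Finally, $|\rho e^{ir\vartheta}-\lambda^r|\le(r-1)(1-\rho)$ and $n(r^2-1)+r-1\le n^3$. $\square$

### A.2 Proof of Lemma 4.2

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\bar P=(1-\gamma_0)P$, with multiplicity and in order of increasing modulus. Associate to a sequence $\phi$ the function $\sum_{s\ge1}\phi(s)z^{s-1}$.

Each column of $H(\bar p)$ corresponds to $\alpha^\top(I-z\bar P)^{-1}y$ for some vector $y$. This is a polynomial of degree less than $d$ divided by $\prod_i(1-\lambda_iz)$. The space of such functions has the classical Takenaka–Malmquist orthonormal basis $\phi_1,\dots,\phi_d$, given by
$$\Phi_k=\psi_k\mathcal B_k,\qquad\psi_k(z)=\frac{\sqrt{1-|\lambda_k|^2}}{1-\lambda_kz},\qquad\mathcal B_k(z)=\prod_{i<k}\frac{z-\overline{\lambda_i}}{1-\lambda_iz}.$$
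Since $\|H(\bar p)\|\le1$, both claims follow once we show that
$$\sum_{k=1}^d\|(I-\Pi_{b,J})\phi_k\|^2\le\eta^2. \tag{12}$$
Fix $k$, drop it from the notation, and put $\gamma=1-|\lambda|\ge\gamma_0$. Integrals below are over the unit circle with normalized measure.

**Duration.** On the circle, $|\mathcal B|=1$. By the ordering of the eigenvalues, $|\mathcal B'|\le\sum_{i<k}2/(1-|\lambda_i|)\le2(d-1)/\gamma$. Parseval's identity gives
$$\sum_ss|\phi(s)|^2=\int(z\Phi)'\,\overline\Phi=\frac1{1-|\lambda|^2}+\int z\mathcal B'\,\overline{\mathcal B}\,|\psi|^2\le\frac{2d}\gamma. \tag{13}$$
The scales above $J$ therefore carry squared norm at most $d/(\gamma_02^J)$. This proves (12) for $b=\infty$, without using positivity.

**Near-periodicity.** Because $|\Phi|=|\psi|$ on the circle, $\sum_s\phi(s+a)\overline{\phi(s)}=\lambda^a$ for all $a\ge0$. With $r$ from Lemma A.1, it follows that
$$\sum_{s\ge1}|\phi(s+ar)-\phi(s)|^2\le2|1-\lambda^{ar}|\le2a(d+1)^3\gamma. \tag{14}$$

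Consider a scale $j\le J$ with cell length $\ell$, and let $\nu=\lceil\ell/r\rceil-1\le2^j/b$. The progressions modulo $r$ partition $I_j$, and each has $\nu$ or $\nu+1$ elements. Replace $\phi$ by its mean on each progression $\Gamma$. The squared error on $\Gamma$ is
$$\frac1{|\Gamma|}\sum_{\substack{s,s'\in\Gamma\\s<s'}}|\phi(s)-\phi(s')|^2.$$
If $\nu=0$ there is no error. Otherwise, by (14), the total squared error on $I_j$ is at most
$$\frac1\nu\sum_{a=1}^\nu2a(d+1)^3\gamma\le x\,2^j,\qquad x=\frac{2(d+1)^3\gamma}b.$$

**Combining the two bounds.** By (13), approximating $\phi$ by zero on $I_j$ has squared error at most $y2^{-j}$, where $y=2d/\gamma$. The projection does at least as well as either approximation. Moreover,
$$\sum_j\min\{x2^j,y2^{-j}\}\le4\sqrt{xy}\le\frac{8(d+1)^2}{\sqrt b},$$
and $\gamma$ has cancelled. Adding the scales above $J$ and summing over $k$ proves (12). $\square$

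## B Running time and sampling

For $b_0=\infty$, the matrices have size less than $2^{J+1}=\operatorname{poly}(d,N,L_0)$ and can be formed explicitly.

For the value of $b_0$ in Theorem 2.2, the range of $\Pi$ is spanned by $\operatorname{poly}(d,N,J)$ indicators $\mathbf 1_\Gamma$ of progressions. The matrix $W$ acts on each as a scalar. The Gram matrix $(|\Gamma\cap\Gamma'|)$ provides orthonormal coordinates for this range, in which we compute $\Pi_0$ and the SVD. We store $W^{-1}X_kW^{-1}$ as a linear combination of the matrices $\mathbf 1_\Gamma\mathbf 1_{\Gamma'}^\top$.

By linearity, forming $Y$ and $Y'$ and evaluating $q_k$ require only the numbers
$$\mathbf 1_{\Gamma_1}^\top H^{\rm near}(\delta_n)\mathbf 1_{\Gamma_2},\qquad\mathcal R(\mathbf 1_{\Gamma_1}\mathbf 1_{\Gamma_2}^\top)(n),\qquad\mathbf 1_{\Gamma_3}^\top H^{\rm far}\big(\mathcal R(\mathbf 1_{\Gamma_1}\mathbf 1_{\Gamma_2}^\top)\big)\mathbf 1_{\Gamma_4}.$$
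Every $q_k$ is supported on scales at most $J+1$. The third number is the sum over $j\le J+1$ of $|S_j|^{-1}$ times the number of tuples $(s_1,\dots,s_4)\in\Gamma_1\times\dots\times\Gamma_4$ with
$$s_1\in S_j,\qquad s_1+s_2-1=s_3+s_4-1\in I_j,\qquad\min\{s_3,s_4\}<2^{j-g}.$$
The last condition depends only on the scales of $\Gamma_3$ and $\Gamma_4$. After parametrizing the progressions, we are counting integer points in a rational polytope in $\mathbb R^4$ described by $O(J)$ bits. In fixed dimension this takes polynomial time [Bar94]. The other two numbers and the Gram entries are counts of the same kind in lower dimension.

To sample, choose $j$ uniformly from $\{0,\dots,J+1\}$ and $n$ uniformly from $I_j$, and accept with probability $2^jq(n)/d\le1$. An accepted value has law $q/\|q\|_1$. The acceptance probability is $\|q\|_1/(d(J+2))$, and $\|q\|_1\ge\frac12$ on the success event.

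## C Continuous time

We use the steepest increase property [OCi99, Yao02]: *if $f$ is a continuous phase-type density of order $d$, then $f(t)/t^{d-1}$ is nonincreasing on $(0,\infty)$.*

It says that $tf'\le(d-1)f$. Since $\int_0^\infty tf'\,dt=-1$, it implies $\int_0^\infty t|f'|\,dt\le2d-1$.

*Proof of Theorem 2.3.* Take $N$ as in Theorem 2.2, with failure probability $\delta/2$. Draw $N$ preliminary samples, let $t_0$ be their minimum, and put $h=t_0/(dN)$. With probability at least $1-\delta/2$, we have $\int_0^{t_0}f\le\log(2/\delta)/N$.

Let $f_h$ be obtained by averaging $f$ over each interval $((n-1)h,nh]$. Since $t_0$ is a multiple of $h$,
$$\|f-f_h\|_1\le2\int_0^{t_0}f+h\int_{t_0}^\infty|f'|\le\frac{2\log(2/\delta)+2}N\le\frac\varepsilon2.$$
For a fresh sample $\tau$, the variable $\lceil\tau/h\rceil$ is discrete phase-type of order $d$, with $P=e^{hQ}$. Learn its law to accuracy $\varepsilon/2$ by Theorem 2.2, normalize, and spread the mass at $n$ uniformly over $((n-1)h,nh]$. The result is within $\varepsilon/2$ of $f_h$, and hence within $\varepsilon$ of $f$, in total variation. $\square$

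## D Lower bounds

*Proof of Theorem 2.5(a).* We use the standard fact that learning an arbitrary distribution $w$ on $d\ge2$ points requires $\Omega(d/\varepsilon^2)$ samples. In discrete time, every distribution on $\{1,\dots,d\}$ is the absorption time of a directed path with a random starting state.

In continuous time, let $f_w$ be the mixture, with weights $w_i$, of exponentials with means $100^i$. The intervals $[100^i/20,\,5\cdot100^i)$ are disjoint, and the $i$th component gives its own interval mass at least $0.9$. Hence
$$\|f_w-f_{w'}\|_1\ge0.8\,\|w-w'\|_1.$$
Samples from $f_w$ can be simulated from samples of $w$. A learner for $f_w$, followed by projection onto this family, therefore learns $w$ to error $O(\varepsilon)$. $\square$

*Proof of Theorem 2.5(b).* Let $M=\lfloor L/3\rfloor$ and $k=\lfloor(d-1)/2\rfloor$. By [ET41], there is a set of integers $\Sigma\subset[1,M/4)$ with $|\Sigma|\ge c\sqrt M$ in which all sums $a+a'$ with $a\le a'$ are distinct.

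At most a fraction $2^k(k/|\Sigma|)^{k/2}$ of the $k$-subsets of $\Sigma$ meet a given $k$-subset in more than $k/2$ points. A greedy choice thus gives a family $\mathcal U$ of $k$-subsets such that $|U\setminus U'|\ge k/2$ for distinct members, and
$$\log|\mathcal U|\ge\frac k2\log\frac{|\Sigma|}{4k}\ge\frac k8\log L.$$

For $U\in\mathcal U$, put $f_U(n)=k^{-1/2}\sum_{a\in U}\pm\cos(2\pi an/M)$. By Hoeffding's inequality and a union bound over one period, the signs can be chosen so that
$$\|f_U\|_\infty\le\min\big\{\sqrt k,\sqrt{2\log(4M)}\big\}.$$
Let $\kappa=C_1\varepsilon$ for a large constant $C_1$. The hypothesis on $\varepsilon$ ensures that $\kappa\|f_U\|_\infty\le\frac12$. Define
$$p_0(n)=\frac1M\Big(1-\frac1M\Big)^{n-1},\qquad p_U=\frac{p_0\,(1+\kappa f_U)}{Z_U},$$
where $Z_U\in[\frac12,\frac32]$ is the normalizing constant. Then $p_U$ is rational of order $2k+1\le d$, and its mean is at most $3M\le L$.

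Under $p_0$, each residue class modulo $M$ has probability between $1/(eM)$ and $2/M$. Therefore
$$\mathrm{KL}(p_U\|p_0)\le\chi^2(p_U\|p_0)=\frac{\kappa^2\operatorname{Var}_{p_0}(f_U)}{Z_U^2}\le4\kappa^2.$$

For $U\ne U'$, write $h=(p_U-p_{U'})/p_0=c_0+\operatorname{Re}T$, where $T(n)=\sum_{a\in\Sigma}c_ae^{2\pi ian/M}$ has real coefficients. Take $L^r$ norms with respect to the uniform measure on one period. The frequencies in $U\setminus U'$ give $\|h\|_{L^2}\ge c\kappa$.

Distinctness of the sums gives $\|T\|_{L^4}^4\le2\|T\|_{L^2}^4$, and so $\|h\|_{L^4}\le C\|h\|_{L^2}$. By Hölder's inequality,
$$\|p_U-p_{U'}\|_1\ge\frac{\|h\|_{L^1}}e\ge\frac{\|h\|_{L^2}^3}{e\,\|h\|_{L^4}^2}\ge c\kappa>4\varepsilon.$$
A learner using $n$ samples thus identifies $U$ with probability at least $2/3$. Fano's inequality gives $4n\kappa^2+\log2\ge\frac23\log|\mathcal U|$, so $n\ge cd\log L/\varepsilon^2$. $\square$

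## E Concentration bound

**Theorem E.1** (Matrix Bernstein inequality with intrinsic dimension, [Tro15, Theorem 7.3.1]). *Let $Z_1,\dots,Z_n$ be independent copies of a mean-zero random matrix $Z$. Suppose that, for some $D\ge1$,*
$$\|Z\|\le R,\qquad\|\mathbb EZZ^\top\|,\ \|\mathbb EZ^\top Z\|\le v,\qquad\mathbb E\|Z\|_{\mathsf F}^2\le vD.$$
*For $\delta\le\frac12$ and $u=\log(D/\delta)$, with probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_iZ_i\Big\|\le C\Big(\sqrt{\frac{vu}n}+\frac{Ru}n\Big).$$

The cited theorem allows any semidefinite upper bounds on the two variance matrices of the sum. To obtain the form above, add a rank-one positive semidefinite matrix of norm $nv$ to one of them. The variance parameter then lies in $[nv,2nv]$, and the intrinsic dimension is at most $2D+1$.
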